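# Arbitrary switching patterns in the optimal maintenance of a two-component system with mixed observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-component maintenance model of Zhang, Castro and Gámiz, in which a monitored component $U_1$ accelerates the failure of a hidden component $U_2$. Each of the six pairs of actions can be compared along the belief or along the state of $U_1$. Eight of these twelve comparisons are known to be monotone. We show that the other four can follow arbitrary patterns, with two hidden states and under all the ordering assumptions of the model. The main result concerns the choice between doing nothing and replacing $U_1$. For every discount factor in $(0,1)$ and every infinite binary sequence, we construct an instance whose unique optimal actions spell out that sequence along increasing, reachable beliefs. The instance has five observable states, two signals and finely tuned real parameters. Along the state of $U_1$, each of three action pairs realizes every preference pattern of length $m$ with $m+3$ observable states. This disproves a monotonicity claim of the original paper, for which we also give an explicit three-state counterexample.

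**Keywords:** Maintenance; Mixed observability; Total positivity; Threshold policy; Partially observable Markov decision process

## 1. Introduction

Many machines contain a part that is easy to monitor, such as a bearing, whose wear damages a part that is hard to monitor, such as a gear. Zhang, Castro and Gámiz [1] formulate the maintenance of such a system as a partially observable Markov decision process (POMDP). The actions are to do nothing ($0$), replace the monitored component ($1$), replace the hidden component ($2$), or replace both ($12$).

Under total positivity and copositivity assumptions, they obtain thresholds between most pairs of actions. Two issues remain. First, they remark that no threshold separates actions $0$ and $1$, without determining how irregular this comparison can be. In related models, a bound of three or four policy regions survives when a threshold fails. Second, their Theorem 4.3(ii) asserts that three belief thresholds are non-increasing in the monitored state, but the proof is written for only one of them.

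Table 1 settles all pairwise comparisons. Each is either always monotone or capable of any prescribed pattern.

**Table 1.** Preference between two actions under the assumptions of [1].

| Pair | Along the belief | Along the state of $U_1$ |
|---|---|---|
| $(0,12)$, $(1,12)$ | monotone [1] | monotone [1] |
| $(2,12)$ | constant [1] | monotone [1] |
| $(0,2)$, $(1,2)$ | monotone [1] | any finite pattern (Theorem 4.2) |
| $(0,1)$ | any infinite pattern (Theorem 4.1) | any finite pattern (Theorem 4.2) |

Our contributions are the following. All constructions have two hidden states and irreversible degradation.

- For any discount factor and any set $\mathcal N$ of positive integers, we construct an instance with five observable states and two signals that behaves as follows. Suppose a new system emits only favorable signals, and $U_1$ first leaves state $0$ at age $n$, entering state $1$. Then the unique optimal action is to replace $U_1$ if $n\in\mathcal N$, and to do nothing otherwise. For example, $\mathcal N$ can be the set of primes.
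- We deduce that, at this fixed size, the number of policy regions can be infinite for real data and is unbounded for rational data.
- Allowing the number of observable states to grow, we realize every finite preference pattern along the state of $U_1$ for the pairs $(0,1)$, $(0,2)$ and $(1,2)$. For the first two pairs, the preferred actions are optimal. Thus the claim in [1] that the $(0,2)$ threshold is non-increasing is false.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 proves the results. Section 5 gives a numerical counterexample, and Section 6 concludes.

## 2. Literature review

### 2.1. Maintenance of systems with dependent components

Radner and Jorgenson [2] obtained age thresholds for one unmonitored part operating alongside monitored parts with exponential lifetimes. Özekici [3] showed that multi-component replacement policies can be counterintuitive even under full observation. The incentive to postpone a replacement until a set-up cost can be shared is classical, and our example in Section 5 uses it. Eggertsson et al. [4] established an at-most-three-region structure for a multi-component system with a single sensor.

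### 2.2. Policy structure under incomplete information

Ross [5] proved that at most four regions occur in a two-state inspection and replacement model. Ohnishi et al. [6] obtained a corresponding structure for more states and noisy signals under total positivity. In both models, only one action has a value that is nonlinear in the belief, whereas [1] has two such actions. Recent positive results include the six solution structures of Zhang and Zhang [7] and the elapsed-time thresholds of Avrachenkov et al. [8].

Unrestricted POMDPs can be very complicated, and several of their planning problems are undecidable [9]. We borrow two ideas from this wider literature. Sondik [10] analyzed policies by pulling their boundaries back through the belief updates. Rabin [11] used the digits of a real cut-point to store infinitely much information in a finite probabilistic automaton.

Rabin's decision rule is still a single threshold, so it switches at most once along increasing beliefs. Here the stored information appears in the decision regions themselves. It does so under total positivity, between two actions that produce the same belief update. We know of no earlier maintenance example with infinitely many regions under such assumptions.

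## 3. Model formulation

### 3.1. System description

We use the model of [1] with a two-state hidden component.

- Component $U_1$ has an observed state $j\in\{0,\dots,L\}$ and transition matrix $Q$. State $0$ is new and state $L$ is failed.
- Component $U_2$ is working ($i=0$) or failed ($i=1$). While $U_1$ is in state $j$, a working $U_2$ fails with probability $h_j$ per period. It stays failed until replaced. It emits signal $z$ with probability $B(i,z)$.
- The operating cost per period is $a_j+ci$. Maintenance costs $c_s$, plus $c_{r,k}$ for each replaced component $U_k$, and takes effect at the end of the period. The discount factor is $\gamma\in(0,1)$.

A matrix is $TP_2$ if all its $2\times2$ minors are nonnegative.

**Definition 3.1.** An instance is *admissible* if $Q$ is upper triangular, $Q$ and $B$ are $TP_2$, the sequences $h_j$ and $a_j$ are non-decreasing, and all costs are nonnegative.

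Admissible instances satisfy Assumptions 1–4 of [1]. Indeed, each transition matrix of $U_2$ has determinant $1-h_j\ge0$. At the belief $(1-p,p)$, the quadratic form in the copositivity assumption equals $(1-p)(h_{j+1}-h_j)\ge0$.

### 3.2. Formulation of the POMDP

Let $p$ be the belief that $U_2$ has failed, and let $q_j(p)=p+(1-p)h_j$ be the predicted belief. Averaging over the next signal is described by
$$(\mathcal Kf)(q)=\sum_{z:\,\sigma_z(q)>0}\sigma_z(q)\,f\!\left(\frac{qB(1,z)}{\sigma_z(q)}\right),\qquad \sigma_z(q)=(1-q)B(0,z)+qB(1,z).$$
For the optimal cost $V$, put
$$W_k=\mathcal KV(\cdot,k),\qquad F_j=\gamma\sum_kQ(j,k)W_k,\qquad G=\gamma W_0.$$
Then $V$ is the unique bounded solution of $V(p,j)=a_j+cp+\min_a\Gamma^a(p,j)$, where, with $q=q_j(p)$,
$$\begin{aligned}\Gamma^0&=F_j(q), &\Gamma^1&=c_s+c_{r,1}+G(q),\\ \Gamma^2&=c_s+c_{r,2}+F_j(0),\qquad &\Gamma^{12}&=c_s+c_{r,1}+c_{r,2}+G(0).\end{aligned}\tag{1}$$
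Only actions $1$ and $12$ are available when $j=L$. We say that $a$ is *preferred* to $a'$ if $\Gamma^a<\Gamma^{a'}$.

## 4. Main structural properties

We first recover the monotone entries of Table 1. We then compute the curvature of the value function in a five-state family, and finally derive the policy results.

### 4.1. Preliminaries

The concavity and monotonicity below are due to [1]. We include a proof because we also need slope bounds.

**Lemma 4.1.** *Consider an admissible instance, and let $S=1/(1-\gamma(1-h_0))$.*

*(i) The functions $V(\cdot,j)$ and $W_j$ are concave, with slopes in $[c,cS]$.*

*(ii) Each $\Gamma^a$ is non-decreasing in $p$ and $j$, and $W_j-a_j$ is non-decreasing in $j$.*

*(iii) The values $V(p,j)$ and $\Gamma^a(p,j)$ are continuous in the data.*

*Proof.* If $f$ is concave, so is $\mathcal Kf$, being a sum of perspectives of $f$ composed with affine maps. Jensen's inequality gives $\mathcal Kf\le f$, with equality at $0$ and $1$. Hence $\mathcal Kf$ inherits the upper and lower slope bounds of $f$.

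Start value iteration from $cp$. If an iterate satisfies (i), each $\Gamma^a$ is concave with slopes in $[0,\gamma(1-h_0)cS]$. Thus the next iterate satisfies (i). If the iterate is also non-decreasing in $j$, so is each $\Gamma^a$, because $q_j(p)$ is non-decreasing in $j$ and the rows of $Q$ are stochastically increasing. Restricting the actions at $L$ can only raise the minimum. Passing to the limit proves (i) and (ii).

The iterates and their action values are minima of finitely many polynomials in $p$ and the data. They converge locally uniformly, which proves (iii). ∎

Neither $\Gamma^2$ nor $\Gamma^{12}$ depends on $p$, and $\Gamma^{12}$ does not depend on $j$. Lemma 4.1(ii) therefore gives the eight monotone comparisons in Table 1.

### 4.2. Value function properties in a five-state family

In the family below, signal $0$ is rare and almost clears the belief, while signal $1$ is almost uninformative. We make actions $0$ and $1$ tie on an interval in state $1$. The replacement threshold of state $4$ creates a kink in the value function, which the Bellman equation propagates backwards. We position this threshold so that the kink breaks the tie at infinitely many scales, each time with a chosen sign.

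Fix $\gamma$, and choose $\varepsilon$ with
$$0<\varepsilon<\min\{1-\gamma,\tfrac12\},\qquad 2\gamma+\varepsilon\notin\{1,\tfrac32\}.$$
Put $\theta=4+\varepsilon$. For small $\delta\ge0$ and $j=0,\dots,4$, define
$$C_j(y)=\frac{\delta y+\eta_j}{1-\delta\eta_j},\qquad A_j(y)=\frac{(1+\delta)y+\eta_j}{1-\delta\eta_j},$$
with the following constants. Take $\eta_0=1$. Let $\zeta=1/(1-2\delta)$ be the fixed point of $C_0$, and let $\xi=2+O(\delta)$ be the fixed point of $\Phi=A_0\circ C_0$. Set
$$\eta_1=\frac{\xi-\delta\zeta}{1+\delta\xi},\qquad \eta_2=\eta_1+\delta,\qquad \eta_3=\tfrac72,\qquad \eta_4=\theta.$$
At $\delta=0$ these constants are $\eta^\circ=(1,2,2,\frac72,\theta)$. The choice of $\eta_1$ ensures that
$$C_1(\zeta)=\xi.\tag{2}$$

The instance has $L=4$, $h_j=\delta\eta_j$, and
$$B=\begin{bmatrix}\delta&1-\delta\\ \delta^2&1-\delta^2\end{bmatrix},\qquad 
Q=\begin{bmatrix}\delta&\delta&1-3\delta-\delta^2&\delta&\delta^2\\0&0&1-t-\delta&t&\delta\\0&0&0&0&1\\0&0&0&0&1\\0&0&0&0&1\end{bmatrix}.\tag{3}$$
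For $t$ in a compact subset of $(0,1)$ and small $\delta>0$, the ratios $Q(1,k)/Q(0,k)$ are non-decreasing, so $Q$ is $TP_2$. Also $\det B>0$, and the $h_j$ increase strictly.

We represent a predicted belief $q$ by the number $y$ with $q/(1-q)=\delta y$. Suppose $U_2$ is kept and the next observable state is $k$. By Bayes' rule, the next value of $y$ is $C_k(y)$ after signal $0$ and $A_k(y)$ after signal $1$.

Fix $\Lambda=6+7/(\gamma(1-\gamma))$, $b_0=6-\varepsilon$ and $b_2=b_3=-\Lambda$. The free parameter $\omega=(b_*,t,b_1)$ varies near
$$\omega^\circ=\Big(\theta-\gamma(1-2\varepsilon),\ \frac{\gamma}{1+\gamma},\ 4+2\gamma+\varepsilon\Big),$$
so that $0<b_*,b_1<b_0$. Consider the following system on $y\ge0$:
$$\begin{aligned}E_k(y)&=(1-\delta\eta_k)\big[\delta N_k(C_k(y))+(1-\delta)N_k(A_k(y))\big],\\ H_j(y)&=b_j(1+\delta y)-y+\textstyle\sum_kQ(j,k)E_k(y)\qquad(j\le3),\\ H_*(y)&=b_*(1+\delta y)-y+E_0(y),\\ N_j&=\gamma\max\{H_j,H_*,0\}\quad(j\le3),\qquad N_4=\gamma\max\{H_*,0\}.\end{aligned}\tag{4}$$

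**Lemma 4.2.** *For small $\delta\ge0$ and $\omega$ near $\omega^\circ$, system (4) has a unique bounded solution $(N_j)$. The $N_j$ are convex and depend continuously on $(\delta,\omega)$ in the supremum norm. For $\delta>0$, there are costs with $c_s,c_{r,1},c_{r,2}>0$ for which the instance is admissible and*
$$\Gamma^{12}-\Gamma^0=\frac{\gamma H_j(y)}{1+\delta y},\qquad \Gamma^{12}-\Gamma^1=\frac{\gamma H_*(y)}{1+\delta y},\qquad \Gamma^2>\Gamma^{12},\tag{5}$$
*where $y$ represents $q_j(p)$.*

*Proof.* System (4) defines a $\gamma$-contraction that preserves continuity and convexity. If $\delta\le1/12$ and $0\le N_k\le6\gamma/(1-\gamma)$, then
$$H_j(y),\,H_*(y)\le\frac6{1-\gamma}-\frac y2.\tag{6}$$
The bound on $N_k$ is therefore preserved, and the solution vanishes for $y\ge12/(1-\gamma)$. On continuous functions with these bounds and this support, the contraction depends continuously on $(\delta,\omega)$. So does its fixed point.

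Take $c=1/\delta$, $a_0=0$, $a_1=1$ and $a_4=2\Lambda$. Choose $a_2,a_3$ so that $\sum_kQ(j,k)a_k=\Lambda-b_j$ for $j=0,1$. This equation already holds for $j=2,3$. At $(0,\omega^\circ)$ the solution is
$$a_2=\Lambda-b_0,\qquad a_3=a_2+(b_0-b_1)/t,$$
and $1<a_2<a_3<2\Lambda$. These inequalities persist nearby. Finally, take the positive costs
$$c_s=\frac6{1-\gamma},\qquad c_{r,1}=\gamma(\Lambda-b_*)-c_s,\qquad c_{r,2}=\gamma H_*(0).$$

With $R=\gamma\Lambda/(1-\gamma)$, consider the candidate
$$V(p,j)=a_j+\frac p\delta+R-\frac{N_j(y)}{1+\delta y},$$
whose last term is taken to be zero at $p=1$. For every $k$, the signal probabilities satisfy
$$(1+\delta y)\sigma_0=\delta(1-\delta\eta_k)(1+\delta C_k(y)),\qquad (1+\delta y)\sigma_1=(1-\delta)(1-\delta\eta_k)(1+\delta A_k(y)).$$
Hence $W_k=a_k+R+(y-E_k(y))/(1+\delta y)$, which gives
$$R-F_j=\frac{\gamma H_j(y)}{1+\delta y},\qquad R-c_s-c_{r,1}-G=\frac{\gamma H_*(y)}{1+\delta y}.$$
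Setting $y=0$ yields $\Gamma^{12}=R$ and $\Gamma^2-\Gamma^{12}=c_s+\gamma(H_*(0)-H_j(0))$. The latter is positive by (6). Thus (5) holds, and the candidate solves the Bellman equation. ∎

Lemma 4.2 identifies the terms $H_j$, $H_*$ and $0$ in (4) with actions $0$, $1$ and $12$. We keep these names when $\delta=0$.

**Lemma 4.3.** *At $(\delta,\omega)=(0,\omega^\circ)$, the maximizers in (4) are as follows. They are unique except for the stated tie.*

- *State $0$: action $0$ on $[\varepsilon,6-\varepsilon)$, and action $12$ for $y>6-\varepsilon$.*
- *State $1$: actions $0$ and $1$ tie on $[1+\varepsilon,2+\varepsilon]$; action $0$ on $(2+\varepsilon,4+2\gamma+\varepsilon)$; action $12$ for $y>4+2\gamma+\varepsilon$.*
- *States $2,3,4$: action $1$ on $[\varepsilon,\theta)$, and action $12$ for $y>\theta$.*

*Proof.* Here $E_k(y)=N_k(y+\eta_k^\circ)$ and $Q(0,2)=1$. The system restricted to $[\varepsilon,\infty)$ is therefore closed and has a unique bounded solution. The bound on $N_4$ gives $H_2=H_3<0$. We claim that
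$$\begin{aligned}H_*(y)&=b_*-y+\gamma(5-\varepsilon-y)^++\gamma^2(1+\gamma)(1+\varepsilon-y)^+,\\ H_0(y)&=6-\varepsilon-y+\gamma(1+\gamma)(2+\varepsilon-y)^+.\end{aligned}$$
This $H_*$ is decreasing and equals $(1+\gamma)(\theta-y)$ on $[1+\varepsilon,5-\varepsilon]$. Substitution gives
$$H_0(y)=b_0-y+\gamma H_*(y+2)^+,\qquad H_*(y)=b_*-y+\gamma H_0(y+1)^+.$$
These are the required equations provided that $H_0>H_*$ wherever $H_*\ge0$, that is, on $[\varepsilon,\theta]$. There, with $x=2+\varepsilon-y\in[-2,2]$,
$$H_0-H_*=2(1-\gamma-\varepsilon)-\gamma x+\gamma(1+\gamma)x^+-\gamma^2(1+\gamma)(x-1)^+\ge2(1-\gamma-\varepsilon)>0.$$
This proves the claim.

For $y\ge1$ we have $N_3(y+\frac72)=0$, so
$$H_1(y)=4+2\gamma+\varepsilon-y+\gamma(2+\varepsilon-y)^+.$$
Thus $H_1-H_*=\gamma(y-2-\varepsilon)^+$ on $[1+\varepsilon,\theta]$. The list follows. ∎

We next localize the system. Let
$$\mathcal S=\{1,2,3,4,5,\tfrac72,\tfrac92,\tfrac{11}2,\theta,\theta+1\},\qquad I_s=[s-\rho s,\,s+\rho s]\quad(s\in\mathcal S).$$
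For $s\in\mathcal S$, each sum $s+\eta^\circ_j$ either belongs to $\mathcal S$ or is at least $6$. Call a pair $(j,s)$ with $s\in\mathcal S$ *relevant* if $s-\eta_j^\circ\in\mathcal S\cup\{0\}$. The relevant pairs are:

| $j$ | $s$ |
|---|---|
| $0$ | $1,2,3,4,5,\frac92,\frac{11}2,\theta+1$ |
| $1,2$ | $2,3,4,5,\frac{11}2$ |
| $3$ | $\frac72,\frac92,\frac{11}2$ |
| $4$ | $\theta,\theta+1$ |

By the choice of $\varepsilon$, only $(1,2)$ and $(4,\theta)$ lie at a tie or switching point of Lemma 4.3. By continuity and (6), we can choose a small $\rho>0$, then a small closed ball $\Omega$ centered at $\omega^\circ$, so that the following hold for all $\omega\in\Omega$ and all small $\delta\ge0$.

**(P1)** The intervals $I_s$ are disjoint, and $C_j(I_s)\subset I_{\eta_j^\circ}$. If $s+\eta_j^\circ\in\mathcal S$, then $A_j(I_s)\subset I_{s+\eta^\circ_j}$. Otherwise $A_j(I_s)\subset(6-\varepsilon/2,\infty)$, where every $N_k$ vanishes.

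**(P2)** For each relevant pair other than $(1,2)$ and $(4,\theta)$, the maximizer for $N_j$ is unique and constant on a neighborhood of $I_s$, and is the one given by Lemma 4.3. Moreover, $H_1,H_*>0$ on $I_2$, and $H_*<0$ at the right endpoint of $I_\theta$.

Now let $\delta>0$, and fix a binary sequence $w=(w_n)_{n\ge1}$. Every smallness condition on $\delta$ below is independent of $w$. Define
$$\xi_n=C_1(C_0^n(0)),\qquad d_n=\xi-\xi_n,\qquad g_n=\begin{cases}C_0,&w_n=1,\\ C_0\circ C_3,&w_n=0.\end{cases}$$
By (2), we have $0<d_1=O(\delta^2)$ and $d_{n+1}=\delta d_n/(1-\delta)$.

**Lemma 4.4.** *There are points $y_n$ and integers $r_n\ge1$ such that, for all $n\ge1$,*
$$d_{n+1}\le\xi-y_n\le(1-\delta)d_n,\qquad y_n=\Phi^{r_n}(g_{n+1}(y_{n+1})).\tag{7}$$

*Proof.* Let $J_n\subset I_2$ be the compact interval defined by the inequalities. The slope of $\Phi$ is $\beta=\delta(1+\delta)/(1-\delta)^2$.

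Given $y_{n+1}\in J_{n+1}$, the point $x=g_{n+1}(y_{n+1})$ lies in $I_1$, so $\xi-x>d_n$. Let $r\ge1$ be the least integer with $\beta^r(\xi-x)\le(1-\delta)d_n$. Then
$$\xi-\Phi^r(x)=\beta^r(\xi-x)>\beta(1-\delta)d_n>d_{n+1},$$
so $\Phi^r(x)\in J_n$. Working backwards, we can satisfy any finite number of the conditions (7).

For each $n$, only finitely many $r_n$ are possible, because $J_n$ is bounded away from $\xi$. Each condition therefore defines a closed subset of the compact space $\prod_nJ_n$. These subsets have a common point. ∎

The number
$$\theta_w=C_4(g_1(y_1))=\theta+O(\delta)$$
encodes $w$. The next lemma makes it the replacement threshold of state $4$ while keeping the tie in state $1$. Write $\Delta=H_1-H_*$.

**Lemma 4.5.** *For small $\delta>0$ and every $w$, there is $\omega\in\Omega$ such that*
$$H_*(\theta_w)=\Delta(\xi)=\Delta(\xi+\rho)=0.\tag{8}$$

*Proof.* First take $\delta=0$ and $\omega\in\Omega$. By (P1) and (P2), $N_0(y)=\gamma(b_0-y)$ on $I_3\cup I_5\cup I_{\theta+1}$. Consequently,
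$$H_*(y)=b_*-b_*^\circ+(1+\gamma)(\theta-y)\quad\text{on }I_2\cup I_4\cup I_\theta.$$
On $I_2$ we also have $H_1(y)=b_1-y+(1-t)\gamma H_*(y+2)$. Thus $\Delta$ is affine there, with slope $\gamma-(1-t)\gamma(1+\gamma)$.

The values $H_*(\theta)$, $\Delta(2+\rho)-\Delta(2)$ and $\Delta(2)$ therefore determine $b_*$, $t$ and $b_1$ in turn. The map
$$\omega\mapsto\big(H_*(\theta),\Delta(2),\Delta(2+\rho)\big)$$
is injective, has nonzero Jacobian and vanishes at $\omega^\circ$. Its Brouwer degree on $\Omega$ at the origin is $\pm1$.

As $\delta\to0$, the continuous map $\omega\mapsto(H_*(\theta_w),\Delta(\xi),\Delta(\xi+\rho))$ converges to this map, uniformly in $\omega$ and $w$. For small $\delta$ it has the same degree, and hence a zero. ∎

Fix such an $\omega$. For a convex function $f$, let $f''$ denote its second derivative as a measure.

The function $H_*$ is convex, vanishes at $\theta_w$ and is negative at the right endpoint of $I_\theta$. Within $I_\theta$, state $4$ therefore uses action $1$ to the left of $\theta_w$ and action $12$ to the right. The left derivative of $H_*$ at $\theta_w$ is negative, so
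$$\mu_0:=N_4''(\{\theta_w\})>0.$$

Expand the formal composition $C_4\,g_1\,\Phi^{r_1}g_2\,\Phi^{r_2}\cdots$ into single maps $f_1f_2f_3\cdots$. Then $f_1=C_4$, and each later map is $C_0$, $A_0$ or $C_3$. Every $C_3$ is immediately preceded by $C_0$. Let $k_i$ be the subscript of $f_i$.

By (7), there are points $u_i$ with
$$u_0=\theta_w,\qquad u_{i-1}=f_i(u_i),$$
where $u_i=y_n$ when $f_i$ is the last map of $g_n$. These points belong to
$$Y=(\zeta,\infty)\cap\bigcup_{s\in\mathcal S}I_s.$$
For $i\ge1$, the point $u_i$ lies in $I_1$, in $I_{7/2}$, or in $I_2$ strictly to the left of $\xi$.

Define $\mu_1=\delta^2\mu_0$ and, for $i\ge1$,
$$\mu_{i+1}=\gamma\mu_i\times\begin{cases}\delta^2Q(0,k_i),&f_{i+1}=C_0,\\(1-\delta^2)Q(0,k_i),&f_{i+1}=A_0,\\ \delta^2,&f_{i+1}=C_3.\end{cases}$$
Since $k_i\in\{0,3,4\}$, we have
$$0<\mu_{i+1}\le\delta\mu_i.\tag{9}$$
Let $\nu_k$ be the finite measure that places mass $\mu_i$ at $u_i$ for each $i\ge1$ with $k_i=k$.

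**Lemma 4.6.** *For every $k$, we have $E_k''=\nu_k$ on $Y$.*

*Proof.* Differentiating (4) gives, for Borel sets $X\subset Y$,
$$E_k''(X)=\delta^2N_k''(C_kX)+(1-\delta^2)N_k''(A_kX).\tag{10}$$
Put $Y_j=C_j(Y)\cup A_j(Y)$. By (P1), each point of $Y_j$ lies either in $Y\cap I_s$ for a relevant pair $(j,s)$, or in the half-line where $N_j$ vanishes. By (2),
$$Y_1\cap I_2\subset Z:=(\xi,\xi+\rho)\subset I_2.$$
No $u_i$ belongs to $Z$.

Define a measure $\hat\nu_j$ on $Y_j$ according to the maximizing action in state $j$. It equals $\gamma\sum_kQ(j,k)\nu_k$ under action $0$, $\gamma\nu_0$ under action $1$, and zero under action $12$. Set $\hat\nu_1=0$ on $Z$, and give $\hat\nu_4$ mass $\mu_0$ at $\theta_w$.

We first check that
$$\nu_k(X)=\delta^2\hat\nu_k(C_kX)+(1-\delta^2)\hat\nu_k(A_kX).\tag{11}$$
Among the ten maps $C_j,A_j$ restricted to $Y$, only $C_0$ reaches $I_1$, only $C_3$ reaches $I_{7/2}$, and only $C_4$ reaches $I_\theta$. The interval $I_2$ is reached by $A_0$, $C_1$ and $C_2$. By (2), the last two take values greater than $\xi$.

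Thus each $u_i$ has exactly one representation as the image of a point of $Y$ under one of these maps, namely $f_{i+1}(u_{i+1})$. State $0$ uses action $0$ on $I_1\cup I_2$, and state $3$ uses action $1$ on $I_{7/2}$. The right side of (11) therefore turns the mass $\mu_i$ at $u_i$ into the mass $\mu_{i+1}$ at $u_{i+1}$ when $k=k_{i+1}$, and into nothing for other $k$. Summing over $i\ge0$ proves (11).

Next, let
$$D=\max_{k,s}|E_k''-\nu_k|(Y\cap I_s)<\infty,$$
where $|\cdot|$ denotes total variation. We claim that, for every relevant pair,
$$|N_j''-\hat\nu_j|(Y_j\cap I_s)\le\gamma D.\tag{12}$$
Where the maximizer is constant, this follows by differentiating (4) twice. For $(4,\theta)$, the same argument applies on each side of $\theta_w$, and the masses at $\theta_w$ cancel.

For $(1,2)$, we have $N_1\ge\gamma H_*$ on $Z$, with equality at both endpoints by (8) and (P2). The right derivative of $N_1$ at $\xi$ is therefore at least that of $\gamma H_*$. Its left derivative at $\xi+\rho$ is at most that of $\gamma H_*$. Since $\nu_0(Z)=0$,
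$$N_1''(Z)\le\gamma H_*''(Z)=\gamma E_0''(Z)\le\gamma D.$$
This proves (12).

Subtract (11) from (10). By (P1) and (12), we obtain $D\le\delta^2\gamma D+(1-\delta^2)\gamma D=\gamma D$. Hence $D=0$. ∎

Lemma 4.6 shows that the propagated kink accounts for all curvature on $Y$. Switches in state $1$ to the left of $\xi$ add none, because (2) prevents the belief from reaching them from $Y$.

### 4.3. Maintenance policy properties

**Theorem 4.1.** *Let $\gamma\in(0,1)$. There exist failure probabilities $0<h_0<\dots<h_4<1$, a positive $2\times2$ observation matrix $B$, and beliefs $p_1<p_2<\cdots$ with the following property. For every binary sequence $(w_n)_{n\ge1}$, one can choose $Q$ and real costs, with $c_s,c_{r,1},c_{r,2}>0$, so that the instance is admissible and, for every $n$:*

*(i) the unique optimal action at $(p_n,1)$ is $w_n$;*

*(ii) an optimally operated system started at $(0,0)$ reaches $(p_n,1)$ at epoch $n$ with positive probability.*

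*Proof.* Use the family of Section 4.2 with a fixed small $\delta$, and take $\omega$ from Lemma 4.5. Define $p_n$ by
$$\frac{p_n}{1-p_n}=\delta^2C_0^n(0).$$
These beliefs increase strictly. Like $B$ and the $h_j$, they do not depend on $w$.

The predicted belief at $(p_n,1)$ is represented by $\xi_n\in I_2$. By (5) and (P2), the unique optimal action there is $0$ if $\Delta(\xi_n)>0$, and $1$ if $\Delta(\xi_n)<0$.

Lemma 4.6 gives $\Delta''=t\nu_3-\nu_0$ on $I_2$. This measure has no mass on $[\xi,\xi+\rho]$. By (8), $\Delta$ vanishes on that interval, and $\Delta'(\xi)=0$. Integrating twice gives
$$\Delta(\xi_n)=\sum_{l:\ \xi_n<u_l<\xi}\chi_l\,\mu_l\,(u_l-\xi_n),\qquad \chi_l=\begin{cases}t,&k_l=3,\\-1,&k_l=0.\end{cases}\tag{13}$$

Let $f_i$ be the last map of $g_n$, so that $u_i=y_n$. By construction, $\chi_i=t$ if $w_n=0$ and $\chi_i=-1$ if $w_n=1$. By (7), term $i$ occurs in (13) and has absolute value at least $t\delta d_n\mu_i$.

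No earlier index contributes. Indeed, an earlier point in $I_2$ has the form $\Phi^r(g_{n'+1}(y_{n'+1}))$ with $n'<n$ and $r\le r_{n'}$. It is therefore at most
$$y_{n'}\le\xi-d_{n'+1}\le\xi_n.$$
Index $i+1$ does not contribute either, since $u_{i+1}\in I_1$. By (9), all remaining terms have total absolute value at most $\delta^2d_n\mu_i/(1-\delta)$. For small $\delta$ we have $\delta/(1-\delta)<t$, so term $i$ determines the sign. This proves (i).

For (ii), consider the event that the first $n$ signals are $0$, and that $U_1$ stays in state $0$ until it enters state $1$ at epoch $n$. The predicted beliefs before that epoch are represented by $C_0(0),\dots,C_0^n(0)\in I_1$. By (P2), action $0$ is uniquely optimal at each of them. By (3), the event has positive probability, and it ends at $(p_n,1)$. ∎

**Corollary 4.1.** *Fix $\gamma\in(0,1)$. Among admissible instances with five observable states and two signals:*

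*(i) there is one whose optimal action in state $1$ alternates infinitely often as the belief increases;*

*(ii) there is one for which no deterministic finite-state controller is optimal from $(0,0)$;*

*(iii) for every $N$, there is one with rational probabilities and costs that has at least $N$ alternations, as does every sufficiently close instance.*

*Proof.* For (i), take $w$ alternating.

For (ii), take $w$ not eventually periodic. Along the histories in Theorem 4.1(ii), a controller reads one observation $n-1$ times and then a second, fixed observation. With finitely many memory states, its response is eventually periodic in $n$. It therefore takes a suboptimal action with positive probability.

For (iii), start from (i). The first $N+1$ strict optimal choices persist under small perturbations, by Lemma 4.1(iii). Rounding $\delta$ and $t$ in (3), together with the $h_j$ and the costs, preserves admissibility when the rounding is fine enough. ∎

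We now turn to the three remaining comparisons in Table 1.

**Theorem 4.2.** *Let $\gamma\in(0,1)$, and let $B$ be any $TP_2$ observation matrix. Let $\mathcal P$ be one of $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$, and let $(w_1,\dots,w_m)\in\mathcal P^m$. There are an admissible instance with $L=m+2$ and a belief $p\in(0,1)$ such that, for $1\le j\le m$:*

*(i) at $(p,j)$, action $w_j$ is preferred to the other action of $\mathcal P$;*

*(ii) if $0\in\mathcal P$, then $w_j$ is the unique optimal action at $(p,j)$.*

*The instance has $0<h_0<\dots<h_L<1$, positive maintenance costs, and $Q(0,j)>0$ for $1\le j\le m$.*

*Proof.* We first specify states $0$, $m+1$ and $L$, which form a closed system. Set
$$Q(0,0)=Q(m+1,L)=Q(L,L)=1,\qquad h_0=\frac{1-\gamma}8,\quad h_{m+1}=\frac{1-\gamma}4,\quad h_L=1.$$
Take $c=1$, $c_s=\gamma/4$, $a_L=1$, and $a_j=0$ for $j<L$. Then $W_L$ has slope $1$, and Lemma 4.1 gives $W_L-1\ge W_{m+1}\ge W_0$.

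Each remaining state will move to $L$ with some probability $t$, and to $m+1$ otherwise. Its action values are given by (1), with $F_j$ replaced by
$$F^t=\gamma\big[(1-t)W_{m+1}+tW_L\big].$$
Making only compulsory replacements requires at most one replacement. Hence
$$0\le G\le F^t\le\gamma\Big(\frac2{1-\gamma}+c_s+c_{r,1}\Big).\tag{14}$$

For each pair, we choose the replacement costs and a difference $\Psi(t,q)$ of its two action values. This difference will vanish at a point $(\frac12,q^\circ)$ with $h_{m+1}<q^\circ<1$. Near that point, it will be strictly increasing in $t$ and strictly decreasing in $q$.

*The pair $\{0,2\}$.* Take $c_{r,2}=\gamma/4$. By (14), a large $c_{r,1}$ ensures $\Gamma^0<\Gamma^1$ and $\Gamma^2<\Gamma^{12}$ in all states below $L$. Let
$$\Psi=\Gamma^2-\Gamma^0=\gamma/2-F^t(q)+F^t(0).$$
By Lemma 4.1(i), this decreases strictly in $q$, and $\Psi(\frac12,\cdot)$ has a zero $q^\circ\in[\frac{1-\gamma}2,\frac12]$. Up to a constant,
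$$V(p,m+1)=p+\gamma\min\{q_{m+1}(p),\tfrac12\}.$$
For $q>0$, it follows that $W_{m+1}(q)-W_{m+1}(0)>q=W_L(q)-W_L(0)$. Thus $\Psi$ increases strictly in $t$.

*The pair $\{0,1\}$.* Take $c_{r,2}=1/(1-\gamma)>\gamma S$. By Lemma 4.1(i), actions $2$ and $12$ are never optimal. Action $0$ is always optimal in state $0$, so $W_0$ has slope $S>1$. Let
$$\Psi=\Gamma^0-\Gamma^1=F^t(q)-G(q)-c_s-c_{r,1}.$$
This increases strictly in $t$. Its slope in $q$ is at most $\gamma t(1-S)$, which is negative for $t>0$. At $(\frac12,\frac12)$, it is at least $\gamma/4$ when $c_{r,1}=0$, and is negative for large $c_{r,1}$ by (14). By continuity, some $c_{r,1}>0$ makes it zero.

*The pair $\{1,2\}$.* Again take $c_{r,2}=1/(1-\gamma)$, and let
$$\Psi=\Gamma^2-\Gamma^1=c_{r,2}-c_{r,1}+F^t(0)-G(q).$$
This increases strictly in $t$ and decreases strictly in $q$. At $(\frac12,\frac12)$, it is at least $c_{r,2}-\gamma S>0$ when $c_{r,1}=0$, and is negative for large $c_{r,1}$. Choose $c_{r,1}$ to make it zero.

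In each case, $\Psi(\frac12-\tau,q^\circ)<0<\Psi(\frac12,q^\circ-\tau)$ for small $\tau>0$. By continuity, both signs occur arbitrarily close to $(\frac12,q^\circ)$ within the open quadrant $t<\frac12$, $q<q^\circ$. We can therefore choose nearby points $(t_j,\bar q_j)$, $j=1,\dots,m$, strictly increasing in both coordinates, at which $\Psi$ has the signs prescribed by $w$.

Let $h^\circ=(h_0+h_{m+1})/2$, and define $p$ by $p+(1-p)h^\circ=q^\circ$. Give state $j$ the transition parameter $t_j$ and the failure probability
$$h_j=\frac{\bar q_j-p}{1-p}.$$
If the chosen points are close enough to $(\frac12,q^\circ)$, then $h_0<h_1<\dots<h_{m+1}$. The matrix $Q$ is $TP_2$ because the $t_j$ increase. Since $q_j(p)=\bar q_j$, statements (i) and (ii) hold.

Finally, replace $h_L$ by $1-\tau$ and row $0$ of $Q$ by $(1-\tau,\tau/m,\dots,\tau/m,0,0)$. For small $\tau>0$, the instance remains admissible, and Lemma 4.1(iii) preserves the strict preferences. ∎

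Taking $w=(2,0)$ gives a belief at which $U_2$ is replaced in state $1$ and kept in state $2$. The $(0,2)$ threshold thus increases between these states, contrary to Theorem 4.3(ii) of [1]. The assertions of that theorem for $(0,12)$ and $(1,12)$ are unaffected.

## 5. A numerical example

The failure of the $(0,2)$ claim needs no fine tuning. From the motivating example of [1], we retain
$$\gamma=0.95,\qquad (h_0,h_1,h_2)=(0.2,0.3,0.5),\qquad B=\begin{bmatrix}0.8&0.2\\0.2&0.8\end{bmatrix}.$$
Take $Q(0,1)=Q(1,2)=Q(2,2)=1$, and
$$a_j=0,\qquad c=400,\qquad c_s=100,\qquad c_{r,1}=1000,\qquad c_{r,2}=147.$$
This instance is admissible. With $v=1360.2575/(1-0.95^3)\approx9537.30$, its value function is
$$\begin{aligned}V(p,0)&=400p+\min\{405.08p,\,120.46\}+v,\\ V(p,1)&=400p+\min\{266p,\,133\}+1298.65+0.9025v,\\ V(p,2)&=400p+1247+0.95v.\end{aligned}$$

To verify this, note that $V(p,k)-V(p,0)<771<c_{r,1}$ for $k=1,2$. Actions $1$ and $12$ are therefore dominated in states $0$ and $1$. In state $2$, we have $\Gamma^1-\Gamma^{12}\ge380\cdot0.5-147>0$.

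For $q\ge0.2$, the operator $\mathcal K$ sends $\min\{p,\frac12\}$ to $\min\{0.1+0.5q,\frac12\}$. Substitution in (1) now confirms the three formulas and gives
$$(\Gamma^0-\Gamma^2)(p,0)=405.08p-120.46\quad(p\le0.75),\qquad (\Gamma^0-\Gamma^2)(p,1)=266p-133.$$

The threshold for replacing $U_2$ rises from $317/1066\approx0.297$ in state $0$ to $0.5$ in state $1$. At $p=0.4$, replacing $U_2$ saves about $41.6$ when $U_1$ is new and loses $26.6$ when $U_1$ is worn. In the worn state, a joint replacement is only one period away.

## 6. Conclusions

We have determined which pairwise action comparisons are monotone under the assumptions of [1]. Eight are monotone, and the other four admit arbitrary patterns. In particular, these assumptions imply no bound on the number of belief regions, even with five observable states, two hidden states and a binary sensor.

The results concern exact optimality. The cost differences in Theorem 4.1 tend to zero as $n$ grows, so they do not conflict with the good numerical performance of threshold policies reported in [1].

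Three questions remain open. We do not know whether a single rational instance can alternate infinitely often, or whether fewer than five observable states suffice. We also do not know whether actions $1$ and $2$ can alternate arbitrarily as optimal actions along the state of $U_1$, since Theorem 4.2 establishes this only for their pairwise preference.
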